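\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\EE{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\one{\mathbf{1}}

\title{Sharp Bounds for the Spectral Gap of Parallel Tempering: A $3/8$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering is a standard MCMC method for multimodal distributions. Lee and Shen bounded its spectral gap from below by $B^{O(\log L)}$ times polynomial factors, where $B$ is the bottleneck ratio and $L+1$ is the number of levels. We determine the worst-case exponent, including its leading constant. With $b=\log_2(1/B)$ and $n=\min\{\log_2(L+1),b/2\}$, the correct factor is $2^{-(1+o(1))(nb-n^2/2)}$ as $n\to\infty$. In particular, the exponent stops growing with $L$: up to factors of fixed polynomial degree, the gap is at least $B^{(3/8+o(1))\log_2(1/B)}$ for any number of levels and modes. A matching upper bound shows that $3/8$ is optimal, even for mixtures of strongly log-concave distributions.
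\end{abstract}

\section{Introduction}
Markov chains with local moves are the usual way to sample from an unnormalized density, but they can be very slow when the density has several modes. Parallel tempering runs $L+1$ such chains at different temperatures and lets neighbors exchange samples. General guarantees for it involve the bottleneck ratio $B$, which measures how much the weight of a mode can grow as the temperature falls. For $m$ modes, Woodard, Schmidler and Huber \cite{WSH} proved a lower bound on the spectral gap containing the factor $B^{m+3}$. Lee and Shen \cite{LS} replaced this by $B^{O(\log L)}$, and gave an instance with $B$ of order $L^{-3}$ and gap at most $B^{\Omega(\log L)}$. This leaves open the constant in the exponent, and also its order of magnitude when $B$ is larger. Recent bounds of Son \cite{Son} and Rudzis \cite{Rudzis} concern low-temperature Gibbs measures and properties of the partition function, respectively, and do not address this question.

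In this paper, we find the worst-case exponent. Write $N=L+1$, take $\log$ to base $2$, and put
$$b=\log(1/B),\qquad n=\min\{\log N,\;b/2\},\qquad \Psi=nb-n^2/2.$$
We show that $B^{O(\log L)}$ can be replaced by $2^{-\Psi-O(b\log(n+2))}$, and we construct instances with gap at most $2^{-\Psi+O(b\log(n+2))}$. Since $\Psi\le 3b^2/8$, the dependence on $L$ is a polynomial whose degree does not depend on $B$. If $B=N^{-\alpha}$ and the other parameters are polynomial in $N$, the worst-case gap is
$$2^{-(c(\alpha)+o(1))\log^2N},\qquad c(\alpha)=\begin{cases}3\alpha^2/8,&0<\alpha\le2,\\ \alpha-1/2,&\alpha\ge2.\end{cases}$$
The constant $3/8$ is also attained by a mixture of strongly log-concave distributions with geometrically spaced temperatures and local moves. This gives a natural example of the kind asked for in \cite{LS}.

The term $n^2/2$ counts the ways of crossing a barrier. Such a correction is known for the East model, a constrained spin system with vacancy density $q$. Its relaxation time on $2^n\le1/q$ sites is $n!\,q^{-n}2^{-\binom n2}$ up to powers of $q$ \cite{CFM}, and on the whole line it is $2^{(1/2+o(1))\log^2(1/q)}$ \cite{CMRT}. We take from those works the idea of weighing the height of a barrier against the number of its crossings. Two features of parallel tempering need new arguments. Samples from modes that dominate colder levels serve as relays at hotter ones, which stops the growth at $N=B^{-1/2}$ and gives $3/8$ in place of $1/2$. Also, a misplaced sample can lie in many modes, and the upper bound must show that this freedom does not help the chain.

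\section{Preliminaries}
For a kernel $P$ reversible with respect to $\mu$, let $\cE_P(F)=\langle F,(I-P)F\rangle_\mu$ and $\Gap(P)=\inf_F\cE_P(F)/\Var_\mu(F)$. All implicit constants are absolute.

\paragraph{Parallel tempering.} Let $\pi_0,\dots,\pi_L$ be densities on $\mathcal X$, with $L\ge1$. Usually $\pi_i\propto\pi^{\beta_i}$ with $\beta_0\le\dots\le\beta_L=1$. Our examples have this form, but the lower bound does not need it. Let $T_i$ be a $\pi_i$-reversible kernel. Two kernels $T$ and $Q$ act on $\mathcal X^N$, and each holds with probability $1/2$. Otherwise, $T$ applies $T_i$ to a uniformly chosen coordinate $i$, and $Q$ proposes to swap a uniformly chosen adjacent pair, accepting by the Metropolis rule for $\prod_i\pi_i$. As in \cite{WSH}, the parallel tempering chain is $P_{pt}=QTQ$.

\paragraph{Basic notation.} Fix a partition of $\mathcal X$ into modes $A_1,\dots,A_m$ with $p_i(k)=\pi_i(A_k)>0$. The modes of the $N$ samples form a vector $\lambda\in[m]^N$ with stationary law $\overline\pi=\prod_ip_i$. We write $\lambda_{[i,k]}$ for $\lambda$ with entry $i$ set to $k$, and $(i,j)\lambda$ for $\lambda$ with entries $i$ and $j$ exchanged. The variance in $\lambda_i$ alone is $\Var_i$, and $|\nu|$ is the total mass of a measure $\nu$.

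\paragraph{Restriction and projection.} The kernel $T_i|_{A_k}$ is $T_i$ with moves out of $A_k$ rejected. The matrix $\overline T_0(k,l)$ gives the probability that $T_0$ moves to $A_l$ from a point drawn from $\pi_0$ conditioned on $A_k$. Put
$$g_0=\min\{1,\Gap(\overline T_0)\},\qquad g_1=\min\{1,\min_{i,k}\Gap(T_i|_{A_k})\}.$$

\paragraph{Overlap and bottleneck ratio.} These two quantities from \cite{WSH} are
$$\phi=\min_{|i-j|=1,\;k}\frac1{p_i(k)}\int_{A_k}\min\{\pi_i,\pi_j\}\qquad\text{and}\qquad\min_k\prod_{i=1}^L\min\left\{1,\frac{p_{i-1}(k)}{p_i(k)}\right\}.$$
Throughout, $B>0$ is any lower bound on the second, and $b,n,\Psi$ are as in the introduction.

\paragraph{Reduction to the modes.} For $f:[m]^N\to\mathbb R$ and $\lambda\sim\overline\pi$, define
$$\cD(f)=\EE\,\Var_0f+\sum_{j=1}^L\EE\big(f(\lambda)-f((j-1,j)\lambda)\big)^2.$$
The following is a version of the decomposition used in \cite{WSH}.

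\begin{theorem}\label{tool}
If $K\ge1$ and $\Var f\le K\cD(f)$ for all $f$, then $\Gap(P_{pt})\ge\phi^2g_0g_1/(126KN^2)$.
\end{theorem}
\begin{proof}
Let $\cE=\cE_T+\cE_Q$. We have $\cE_{P_{pt}}(F)=\|F\|^2-\|QF\|^2+\cE_T(QF)$. Since $0\preceq Q,T\preceq I$, we also have $\|F\|^2-\|QF\|^2\ge\cE_Q(F)\ge\|F-QF\|^2$ and $\cE_T(F)\le2\cE_T(QF)+2\|F-QF\|^2$. Hence $\cE\le3\cE_{P_{pt}}$.

Let $f=\EE[F\mid\lambda]$. The Efron--Stein inequality, conditional on $\lambda$, gives $\|F-f\|^2\le2N\cE(F)/g_1$. Thus $\cE(f)\le2\cE(F)+4\|F-f\|^2\le10N\cE(F)/g_1$. Given $\lambda$, a proposed swap is accepted with probability at least $\phi^2$ \cite[Eq.~(6)]{WSH}, so $\cD(f)\le4N\cE(f)/(\phi^2g_0)$. Now use $\Var F=\Var f+\|F-f\|^2$.
\end{proof}

\section{Lower Bound on the Spectral Gap}
In this section we prove the following bound, in which the number of modes does not appear.

\begin{theorem}\label{lower}
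For every instance with bottleneck ratio at least $B$,
$$\Gap(P_{pt})\ge\frac{\phi^2g_0g_1}{N^{O(1)}}\,2^{-\Psi-O(b\log(n+2))}\ge\frac{\phi^2g_0g_1}{N^{O(1)}}\,2^{-\frac38b^2-O(b\log(b+2))}.$$
\end{theorem}

We do not optimize the power of $N$. The path of Lee and Shen \cite{LS} swaps two distant samples by three recursive swaps through the midpoint, and pays a power of $1/B$ at each depth. We use this recursion with three changes. It runs only over certain \emph{marked} levels, since the other samples can be shifted at no cost. Its midpoints are random, which saves a factor of about $2^j$ at scale $2^j$. Finally, \emph{relays} ensure that one swap only has to pass about $B^{-1/2}$ marked levels.

We may assume that $b\ge\max\{b_0,\sqrt{\log N}\}$ for a large constant $b_0$. Otherwise, decrease $B$ until equality holds; the resulting bound is $\phi^2g_0g_1N^{-O(1)}$, which suffices. Set
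$$J'=\lceil3b^2B^{-1/2}\rceil,\qquad J=\min\{N,2J'\},\qquad R=\lceil\log J\rceil+2.$$
Then $J\le1/B$ and $R\le n+O(\log(n+2))$. Let $\rho_y=(p_y-p_{y-1})_+$ for $y\ge1$, and let $\rho_0=0$.

\begin{lemma}\label{incr}
For every level $w$, we have $\sum_{y\ge w}\rho_y\le p_w/B$, and $p_y\le p_w/B$ for all $y\ge w$.
\end{lemma}
\begin{proof}
Fix a mode and let $u_y=p_w\prod_{w<z\le y}\max\{1,p_z/p_{z-1}\}$. Then $p_y\le u_y\le p_w/B$ and $u_w\ge\rho_w$. For $y>w$ we have $u_y-u_{y-1}=u_{y-1}\rho_y/p_{y-1}\ge\rho_y$. Sum over $y$.
\end{proof}

Draw $\lambda\sim\overline\pi$, and mark each level $y\ge1$ independently with probability $\rho_y(\lambda_y)/p_y(\lambda_y)$. Thus level $y$ is marked and in mode $l$ with probability $\rho_y(l)$. It is unmarked and in mode $l$ with probability $\min\{p_y(l),p_{y-1}(l)\}$.

Fix levels $a<c\le i$ and draw $k\sim p_i$ independently. Let $G_{a,c}$ be the event that fewer than $J$ levels in $(a,c)$ are marked. The \emph{checkpoints} $c_0<c_1<\cdots$ are $a$, these marked levels, and $c$. On $G_{a,c}$, we run Algorithm~\ref{swap} between the first and last checkpoints, starting from $\xi=\lambda_{[a,k]}$.

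\begin{algorithm}[h]
\caption{\textbf{Swap}$(u,v)$, which exchanges the samples at levels $c_u$ and $c_v$.}\label{swap}
$\ell\leftarrow v-u$\;
\eIf{$\ell=1$}{
Move the sample at $c_u$ up to $c_v$ by adjacent swaps\;
Move the sample now at $c_v-1$ down to $c_u$ by adjacent swaps\;
}{
$w\leftarrow u+\lceil\ell/2\rceil+U$, with a fresh uniform $U\in\{0,\dots,\lfloor\ell/(4R)\rfloor\}$\;
\textbf{Swap}$(u,w)$; \textbf{Swap}$(w,v)$; \textbf{Swap}$(u,w)$\;
}
\end{algorithm}

A call of size $\ell=1$ is \emph{basic}. Any other call has a \emph{pivot} $c_w$. The \emph{stack} of a basic call lists, for each enclosing call, its pivot and which of its three subcalls is running.

\begin{lemma}\label{stack}
Every stack has length at most $R$. Given the marks, a specified stack of length $r$ occurs with probability at most $(22R)^r2^{-r^2/2}$.
\end{lemma}
\begin{proof}
If a call of size $\ell\ge2$ has a subcall of size $\ell'$, then $\ell'-1\le\frac12(1+1/R)(\ell-1)$. So for $j\le R+1$, the $j$th enclosing call, counted from the inside, has size at least $2^{j-1}/e$. For $j=R+1$ this would exceed $J$. A call of size $\ell$ chooses each pivot with probability at most $4R/\ell$, and $\prod_{j\le r}8eR\,2^{-j}\le(22R)^r2^{-r^2/2}$.
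\end{proof}

Call the samples that start at $a$ and $c$ \emph{outer}, and those that start at other checkpoints \emph{inner}.

\begin{lemma}\label{chain}
At the start or end of a basic call, let $z_1<\dots<z_\kappa$ be the initial levels of the displaced inner samples, and put $z_0=a$. For $j\ge1$, the level $z_j$ is a pivot of the stack and the sample from $z_j$ is at $z_{j-1}$. The outer samples are at $z_\kappa$ and $c$, and all other samples are at their initial levels.
\end{lemma}
\begin{proof}
A completed call exchanges its two end samples and fixes the rest. We show by induction on the size of a call that each displaced inner sample started at a pivot of the stack and is below its initial level. The sample from the pivot $c_w$ is an end sample of \textbf{Swap}$(u,w)$ in the first and third subcalls, and rests at $c_u$ during the second. So it is never above $c_w$. The other inner samples are in place when each subcall begins, and the induction hypothesis applies to them.

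The displaced inner samples and the outer samples together occupy $z_0,\dots,z_\kappa,c$. The sample from $z_1$ must therefore be at $z_0$, then the one from $z_2$ at $z_1$, and so on.
\end{proof}

Next we bound the congestion of this random path.

\begin{lemma}\label{long}
There is $K_1=N^42^{\Psi+O(b\log(n+2))}\ge1$ such that, for all $a<c\le i$ and all $f$,
$$\EE\Big[\one_{G_{a,c}}\big(f(\xi)-f((a,c)\xi)\big)^2\Big]\le K_1\cD(f).$$
\end{lemma}
\begin{proof}
Consider one step of the path, inside a basic call between checkpoints $x<x'$. Let $z=(z_1,\dots,z_\kappa)$ be as in Lemma~\ref{chain} at the start of this call. Give the step a label $\omega$ recording $x$, $x'$, its number within the call, and the order of the two outer samples at the start of the call. There are at most $2N^3$ labels.

The pair $(\omega,z)$ determines the permutation performed before the step. So, together with the current state $\tau$, it determines $\xi$. The current level $w_j$ of the sample from $z_j$ depends only on $\omega$ and $z_{j-1}$. Each of the two samples being exchanged is at $x'$ at the start or at the end of the call, and is never above $x'$ during it. Hence, by Lemma~\ref{chain}, no inner sample is ever above its initial level. In particular $w_j\le z_j$.

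For a step with data $(\omega,z)$ to leave $\tau$, the initial state must be this $\xi$, the levels $z_1,\dots,z_\kappa$ must be marked, and the levels in $(x,x')$ must be unmarked. This has probability at most
\begin{equation}\label{weight}
\overline\pi(\tau)\,B^{-3}\prod_{j=1}^\kappa\frac{\rho_{z_j}(\tau_{w_j})}{p_{w_j}(\tau_{w_j})}.
\end{equation}
To see this, compare the initial weight of each sample with its factor in $\overline\pi(\tau)$. The samples from $z_1,\dots,z_\kappa$ give the product. A sample from $y\in(x,x')$ has weight $\min\{p_y,p_{y-1}\}$ and is now at $y$ or $y-1$, so it gives at most $1$. The two outer samples, and the sample from $x'$ if it is not yet counted, give at most $1/B$ each by Lemma~\ref{incr}. All other samples are in place.

Now sum \eqref{weight} over $z_\kappa\ge w_\kappa$, then over $z_{\kappa-1}\ge w_{\kappa-1}$, and so on. By Lemma~\ref{incr}, the total for fixed $\omega$ and $\kappa$ is at most $\overline\pi(\tau)B^{-3-\kappa}$.

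Given $\xi$ and marks satisfying $G_{a,c}$, at most $3^rR^\kappa J^{r-\kappa}$ stacks of length $r\ge\kappa$ have $z_1,\dots,z_\kappa$ among their pivots. Each contributes at most one step with label $\omega$. By Lemma~\ref{stack} and $J\le1/B$, the expected number of steps leaving $\tau$ is therefore at most $W\overline\pi(\tau)$, where
$$W=2N^3B^{-3}\sum_{0\le\kappa\le r\le R}3^rR^\kappa J^{r-\kappa}B^{-\kappa}(22R)^r2^{-r^2/2}\le N^3B^{-3}R^{O(R)}\max_{0\le r\le R}2^{rb-r^2/2}.$$
The function $rb-r^2/2$ increases on $[0,n]$ and has slope at most $b$. So its maximum on $[0,R]$ is at most $\Psi+O(b\log(n+2))$. Also $R\log R=O(b\log(n+2))$. The path has at most $2N3^R$ steps, and Cauchy--Schwarz bounds the expectation in the lemma by $2N3^RW\cD(f)$.
\end{proof}

We now define the relays. Let $t$ be the largest level with $\sum_{y>t}|\rho_y|\ge B^{-1/2}$, or $t=0$ if there is none. Put $\nu=B\sum_{y>t}\rho_y$. By $|\rho_y|\le1$ and Lemma~\ref{incr},
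\begin{equation}\label{nu}
\sum_{y>t}|\rho_y|\le2B^{-1/2},\qquad \nu\le p_w\ \text{ for all }w\le t,\qquad |\nu|\ge B^{1/2}\ \text{ if }t\ge1.
\end{equation}
Thus many marks at cold levels force all hotter levels to share a common component. Declare each $y\in[1,t]$ a relay with probability $\nu(\lambda_y)/p_y(\lambda_y)$, using fresh randomness. For $i\ge1$, let $0=s_0<\dots<s_h=i$ consist of $0$, the relays in $(0,i)$, and $i$. Let $G_i=\bigcap_jG_{s_{j-1},s_j}$. This event depends only on the levels in $(0,i)$.

\begin{lemma}\label{relay}
We have $\Pr(G_i^c)\le1/(8N)$ and $\EE\big[\one_{G_i}(f(\lambda)-f(\lambda_{[i,k]}))^2\big]\le4N^3B^{-1}K_1\cD(f)$.
\end{lemma}
\begin{proof}
If $J=N$, then $G_i$ always holds. Otherwise it holds unless some $J'$ consecutive levels in $[1,t]$ contain no relay, or the number $X$ of marks above $t$ is at least $J'$. By \eqref{nu}, $\EE2^X\le e^{\EE X}$ and $N\le2^{b^2}$, this has probability at most
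$$Ne^{-3b^2}+2^{-J'}e^{2B^{-1/2}}\le1/(8N).$$

Let $\xi^0=\lambda_{[0,k]}$ and $\xi^j=(s_{j-1},s_j)\xi^{j-1}$. Define $\widetilde\xi^j$ in the same way after exchanging the values $k$ and $\lambda_i$, an operation that preserves their joint law and $G_i$. Since $\xi^h=\widetilde\xi^{h-1}$, the sequence
$$\lambda,\ \xi^0,\ \dots,\ \xi^{h-1},\ \widetilde\xi^{h-1},\ \dots,\ \widetilde\xi^0,\ \lambda_{[i,k]}$$
joins $\lambda$ to $\lambda_{[i,k]}$ in at most $2N$ jumps. By Cauchy--Schwarz and symmetry, the expectation is at most
$$4N\Big(\EE\big(f(\lambda)-f(\xi^0)\big)^2+\EE\sum_{j=1}^h\one_{G_{s_{j-1},s_j}}\big(f(\xi^{j-1})-f(\xi^j)\big)^2\Big).$$
The first term in the bracket is at most $2\cD(f)/B$, because $p_i\le p_0/B$.

For the second, condition on the set of relays in $(0,i)$. Their modes are then independent with the common law $\nu/|\nu|$, so shifting them from relay to relay does not change their law. Let $(a,c)=(s_{j-1},s_j)$. If $j=1$, then $\xi^{j-1}=\lambda_{[a,k]}$. If $j>1$, these two states have the same conditional law, jointly with the marks in $(a,c)$, except that the independent entry at level $0$ has law $\nu/|\nu|\le p_0/B$ in place of $p_0$. We may thus replace $\xi^{j-1}$ by $\lambda_{[a,k]}$ at the cost of a factor $1/B$. Summing Lemma~\ref{long} over all pairs $a<c\le i$ bounds the second term by $N^2K_1\cD(f)/(2B)$.
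\end{proof}

It remains to remove the events $G_i$. The argument follows the constrained Poincar\'e inequalities of Martinelli and Toninelli \cite{MT}.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $f_i=\EE[f\mid\lambda_i,\dots,\lambda_L]$, so that $\Var f=\sum_i\EE\,\Var_if_i$. The term $i=0$ is at most $\cD(f)$. For $i\ge1$, let $\widehat f_i=\EE[f\mid G_i,\lambda_i,\dots,\lambda_L]$. Then $\widehat f_i-f_i=\mathrm{Cov}(f,\one_{G_i}\mid\lambda_i,\dots,\lambda_L)/\Pr(G_i)$, so
$$\EE(\widehat f_i-f_i)^2\le\frac{\Pr(G_i^c)}{\Pr(G_i)}\Var f\le\frac{\Var f}{4N}.$$
Jensen's inequality and Lemma~\ref{relay} give
$$\EE\,\Var_i\widehat f_i\le\tfrac12\EE\big[(f(\lambda)-f(\lambda_{[i,k]}))^2\mid G_i\big]\le4N^3B^{-1}K_1\cD(f).$$
Since $\EE\,\Var_if_i\le2\EE\,\Var_i\widehat f_i+2\EE(\widehat f_i-f_i)^2$, we obtain $\Var f\le8N^4B^{-1}K_1\cD(f)+\frac12\Var f$. Apply Theorem~\ref{tool} with $K=16N^4K_1/B$.
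\end{proof}

\section{Matching Upper Bound on the Spectral Gap}
In this section we show that the exponent $\Psi$ cannot be improved to leading order.

\begin{theorem}\label{upper}
For every $L\ge1$ and $B\le1/32$, there is an instance with $L+1$ levels, at most $L+1$ modes, bottleneck ratio at least $B$, $\phi\ge B^2$ and $g_0,g_1\ge1/2$, such that
$$\Gap(P_{pt})\le2^{-\Psi+O(b\log(n+2))}.$$
\end{theorem}

Taking $N=\lceil B^{-1/2}\rceil$ shows that $3/8$ cannot be lowered in any bound that is polynomial in the other parameters. The same holds within a much narrower class of targets.

\begin{theorem}\label{natural}
For all large $m$, there is a mixture of $m$ densities $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq2I$, in dimension $d=\Theta(m^2\log m)$, and a geometric sequence of $O(m\log m)$ inverse temperatures with $\beta_0\le d^{-2}$, with the following properties. For the Voronoi partition of the centers, the bottleneck ratio is at least $B=1/(16m^2)$ and $\phi\ge m^{-O(1)}$. If each $T_i$ with $\beta_i>1/e$ either preserves the modes or makes jumps of length at most $d/2$, then
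$$\Gap(P_{pt})\le B^{(3/8-o(1))\log(1/B)}=d^{-(3/8-o(1))\log d}.$$
\end{theorem}

We first sketch the argument. As in \cite{LS}, each level has its own dominant mode, and every other mode has weight at most $q$ there. A sample can cross $2^j$ levels only if, at some moment, $j+1$ levels in a nested pattern hold wrong modes. There are about $2^{j^2/2}$ patterns. A direct union bound charges $qm$ for each wrong mode, which is too weak. We find a crossing so fast that the displaced samples have no time to reach the hot end and change mode. The wrong modes are then essentially determined, and each costs about $q$.

Number the $m$ coldest levels, from hot to cold, by $0,\dots,m-1$, and number the modes in the same way. There may be further, hotter levels, which we ignore. A \emph{trajectory} is a sequence of configurations on these $m$ levels in which each move swaps two adjacent samples, changes the mode of the sample at level $0$, or does nothing. Level $y$ is a \emph{defect} if $\lambda_y\ne y$.

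Let $I\subseteq[1,m-2]$ be an interval of levels. It is \emph{clean} if it contains no defect. A \emph{crossing} of $I$ is a time interval $[t,t']$ during which one sample, whose mode is \emph{not in $I$}, passes from one side of $I$ to the other and lies in $I$ at all times in $(t,t')$. A crossing of $I$ contains a crossing of every subinterval. Finally, a single level is \emph{critical} if it is a defect, and an interval of $2^j\ge2$ levels is critical if one half is critical and the other is not clean.

The next lemma refines the logarithmic barrier of \cite{LS} by locating the defects. The halving, and the use of a sample moving in the opposite direction, come from the proof there.

\begin{lemma}\label{barrier}
Suppose $I$ has $2^j$ levels, is clean at time $t_1$ or at time $t_2$, and has a crossing within $[t_1,t_2]$. Then $I$ is critical at some time in $(t_1,t_2)$.
\end{lemma}
\begin{proof}
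For $j=0$, the crossing sample creates a defect. Let $j\ge1$, and suppose that $I$ is never critical in $(t_1,t_2)$. By time reversal, assume that $I$ is clean at $t_1$. Let sample $X$ cross during $[t,t']$, entering through the half $I_1$ and leaving through the half $I_2$. Call a time \emph{special} if some half is clean.

Let $\sigma$ be the last time in $[t,t')$ that either equals $t$ or is special with $X\in I_1$. Let $\sigma'$ be the first later time that is special or equals $t'$. If $\sigma'<t'$, then $X\in I_2$ at $\sigma'$. Let $r$ be the last special time in $[t_1,\sigma]$. Let $r'$ be the first special time in $[\sigma',t_2]$, or $t_2$ if there is none. No time in $(r,r')$ is special, so neither half is critical at these times. By induction, a half that is clean at $r$ or $r'$ has no crossing within $[r,r']$.

If $\sigma=t$, then $X$ crosses $I_1$ within $[r,r']$. Otherwise $X\in I_1$ at time $r=\sigma$. In both cases $I_1$ is not clean at $r$. Hence $I_2$ is clean at $r$, and is not crossed. This forces $\sigma'<t'$, so $r'=\sigma'$ and $X\in I_2$ at $r'$. Hence $I_1$ is clean at $r'$, and is not crossed either. This in turn forces $\sigma>t$, so $X\in I_1$ at $r$.

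Between $r$ and $r'$, then, $X$ changes sides of the midpoint of $I$. Some sample $X'$ must change sides in the opposite direction. Say that a sample is \emph{settled on side $a$} if it is outside $I$ on the side of $I_a$, or is in $I_a$ with its mode in $I_a$. By cleanliness, $X'$ is settled on side $2$ at $r$ and on side $1$ at $r'$. Choose a subinterval of $[r,r']$ such that $X'$ is settled on side $2$ at its start, on side $1$ at its end, and on neither side in between. In between it stays in $I$, so its mode is constant on this subinterval. If that mode is not in $I_1$, then $X'$ ends outside $I$ and has crossed $I_1$. Otherwise the mode is not in $I_2$, so $X'$ starts outside $I$ and has crossed $I_2$. Both cases are contradictions.
\end{proof}

Call $I$ \emph{intact} if every mode $y\in I$ is held by some sample, at any of the $m$ levels.

\begin{lemma}\label{fast}
Let $s\ge2$ and $3s^22^j\le m-2$, and divide $[1,3s^22^j]$ into $3s^2$ intervals of $2^j$ levels. Consider a trajectory with fewer than $2^{s-1}$ moves that contains a crossing of $[1,m-2]$ and never has more than $s$ defects. Then at some time one of these intervals is both critical and intact.
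\end{lemma}
\begin{proof}
Group the intervals into blocks $U_1<\dots<U_s$ of $3s$ intervals each. The duration of a crossing $[t,t']$ is $t'-t-1$. Let $D_a$ be the least duration of a crossing of $U_a$. Since $1\le D_a<2^{s-1}$ for all $a$, some $a\ge2$ has $D_a<2D_{a-1}$. Fix a crossing $[t,t']$ of $U_a$ with duration $D_a$.

Call $y\in U_a$ \emph{lost} if it is not a defect at time $t$, but mode $y$ is absent at some time in $[t,t']$. The sample at such a level at time $t$ must reach level $0$ before it can change mode. So it crosses $U_{a-1}$ within $[t,t']$, and occupies a defect for at least $D_{a-1}$ of the $D_a$ times in $(t,t')$. Different lost levels give different samples. Hence at most $sD_a/D_{a-1}<2s$ levels are lost.

There are at most $s$ defects at time $t$. So one of the $3s$ intervals in $U_a$ is clean at $t$ and has no lost level. It is intact throughout $[t,t']$, and it is critical at one of these times by Lemma~\ref{barrier}.
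\end{proof}

\begin{lemma}\label{count}
Suppose $p_i(k)\le q$ for all $k\ne i$, and $qm^2\le1$. Under $\overline\pi$, an interval of $2^j$ levels is critical with probability at most $2^{j(j+1)/2}(qm)^{j+1}$. It is critical and intact with probability at most
$$\eta_j=2^{j(j+1)/2}\big((j+2)q\big)^{j+1}.$$
\end{lemma}
\begin{proof}
Unfolding the definition of a critical interval gives a set $Y$ of $j+1$ defects. At size $2^r$ we choose the critical half and a defect in the other half, in $2^r$ ways. So there are at most $2^{j(j+1)/2}$ possible sets $Y$, and the first bound follows.

If the interval is also intact, choose for each $y\in Y$ a level $w(y)$ that holds mode $y$. The map $w$ is injective and has no fixed point. If $u$ of its values lie outside $Y$, then exactly $u$ levels of $Y$ are not values, and these levels are defects too. So a given pair $(Y,w)$ has probability at most $q^{j+1}(qm)^u$. The sum over $w$ is at most $q^{j+1}(j+1+qm^2)^{j+1}$.
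\end{proof}

We can now bound the gap of any instance with these weights.

\begin{lemma}\label{slow}
Let $m\ge2$ and $qm^2\le1/2$. Suppose $q^2\le p_i(k)\le q$ for all distinct $i,k\in\{0,\dots,m-1\}$. Suppose also that for $1\le i<m$, the stationary probability that $T_i$ changes the mode is at most $q^m$. Then, with $n'=\log m$ and $b'=\log(1/q)$,
$$\Gap(P_{pt})\le2^{-n'b'+n'^2/2+O(b'\log(n'+2))}.$$
\end{lemma}
\begin{proof}
We may assume that $m$ is large, since $\Gap(P_{pt})\le1$. Note that $b'\ge2n'+1$. Run the stationary chain for $H$ moves, counting each step of $QTQ$ as three moves. Regard a swap between level $0$ and a hotter level as a change of mode at level $0$. Except with probability $Hq^m$, this gives a trajectory, and at each time the modes have law $\overline\pi$.

Let $S_1$ be the event that there is no defect, and $S_2$ the event that mode $m-1$ is absent. Then $\overline\pi(S_1)\ge1-qm^2\ge1/2$. Also $\overline\pi(S_2)\ge q^2/2$, as we see by putting mode $0$ at level $m-1$ and allowing no other defect. A trajectory from $S_1$ to $S_2$ must bring the sample at level $m-1$ to level $0$, so it contains a crossing of $[1,m-2]$. We claim that
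\begin{equation}\label{escape}
\Pr(\lambda^0\in S_1,\ \lambda^H\in S_2)\le(H+1)\delta\quad\text{for all }H\le1/\delta,
\end{equation}
for some $\delta\le2^{-n'b'+n'^2/2+O(b'\log n')}$.

Suppose first that $b'\le n'^2$. Take $s=\lceil b'^2\rceil$ and the largest $j$ with $3s^22^j\le m-2$, so that $j=n'-O(\log n')$. Put $\delta=5s^2\eta_j$, which has the required size. We have $\eta_j\ge q^{j+1}\ge\max\{2^{-s},q^m\}$, and hence $1/\delta<2^{s-1}$. At each time, the probability of more than $s$ defects is at most $(qm^2)^s\le2^{-s}$. Lemmas~\ref{fast} and~\ref{count} and a union bound give \eqref{escape}.

If $b'>n'^2$, take $j=\lfloor\log(m-2)\rfloor$ and apply Lemma~\ref{barrier} directly to $[1,2^j]$, which is clean at time $0$. The first bound of Lemma~\ref{count} gives \eqref{escape} with $\delta=2\cdot2^{j(j+1)/2}(qm)^{j+1}\le2^{-n'b'+O(b')}$.

Now let $t=\lfloor q^2/(32\delta)\rfloor$ and $H=3t$. If $t\ge1$, the probability in \eqref{escape} is at most $q^2/8$. Since $P_{pt}$ is reversible and nonnegative definite, it is also at least $q^2/4-e^{-t\Gap(P_{pt})}$. Therefore $\Gap(P_{pt})\le64\delta q^{-2}\ln(8/q^2)$. This inequality is trivial if $t=0$, and it implies the lemma.
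\end{proof}

\paragraph{Construction.} Let $\varepsilon=2B$ and $m=\min\{N,\lfloor(8B)^{-1/2}\rfloor\}$. We use quadratic exponents as in \cite{LS}. On $\mathcal X=\{0,\dots,m-1\}^2$, give the point $(k,r)$ reference mass $\varepsilon^{r^2}(\varepsilon+\one_{k=r})$ and density $\pi(k,r)\propto\varepsilon^{-2(m-1)r}$. Let $A_k$ consist of the points with first coordinate $k$, and let $\beta_i=i/(m-1)$. Add $N-m$ copies of level $0$ at the hot end. For $i\ge1$, let $T_i$ draw from $\pi_i$ conditioned on the current mode. At level $0$ and its copies, do this with probability $1/2$, and otherwise draw from $\pi_0$.

\begin{proof}[Proof of Theorem~\ref{upper}]
These kernels give $g_0,g_1\ge1/2$. Let $C_i=\sum_r\varepsilon^{(r-i)^2}\in[1,2]$. The mass of $(k,r)$ at level $i$, and the weight of mode $k$, are
$$\frac{\varepsilon^{(r-i)^2}(\varepsilon+\one_{k=r})}{(1+m\varepsilon)C_i}\qquad\text{and}\qquad p_i(k)=\frac{\varepsilon+\varepsilon^{(k-i)^2}/C_i}{1+m\varepsilon}.$$
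So $B\le p_i(k)\le4B$ for $k\ne i$. As a function of $i$, the weight $p_i(k)$ increases up to $i=k$ and then decreases. Hence the bottleneck ratio is $\min_kp_0(k)/p_k(k)\ge B$. The point $(k,i)$ has mass at least $\varepsilon^2/4$ at level $i$ and at its neighbors, so $\phi\ge B^2$. Lemma~\ref{slow} applies with $q=4B$. Since $b'=b+2$ and $n-3\le n'\le n$, it gives the stated bound.
\end{proof}

For the second instance, we obtain essentially the same weights by perturbing each of $m$ standard Gaussians on a thin shell. Each shell is seen at only one temperature.

\begin{proof}[Proof of Theorem~\ref{natural}]
Let $h=\ln(8m^2)$ and $d=\lceil Chm^2\rceil$ for a large constant $C$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For $0\le k<m$, define $V_k$ on $\mathbb R^d$ by
$$V_k(x)=F_k^{-1}(|x|^2/2),\qquad F_k(v)=v\exp\Big(\frac{2h}d\,\psi\big(m\ln(2v/d)-k\big)\Big).$$
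We have $F_k'=1+O(hm/d)$ and $vF_k''=O(hm^2/d)=O(1/C)$. Thus $F_k$ is invertible, and $\nabla^2V_k=I/F_k'-F_k''xx^\top/(F_k')^3$ lies between $\frac12I$ and $2I$. Also $V_k(x)\le|x|^2/2$, with equality for $|x|\ge2\sqrt d$.

Let $\mu_0,\dots,\mu_{m-1}$ be orthogonal vectors of length $d$. Their Voronoi cells $A_k$ are congruent convex cones. Take
$$\pi(x)\propto u(x)=\sum_ke^{-V_k(x-\mu_k)},\qquad \beta=e^{-l/m}\quad(0\le l\le\lceil2m\ln d\rceil).$$

We first compute the weights. Let $Z_\beta=\int e^{-\beta|x|^2/2}\,dx$. The volume of $\{V_k\le v\}$ is that of $\{|x|^2/2\le v\}$ multiplied by $e^{h\psi(m\ln(2v/d)-k)}$. Integrating against $\beta e^{-\beta v}\,dv$ gives
$$Z_\beta^{-1}\int e^{-\beta V_k}=\EE\exp\Big(h\psi\big(l-k+m\ln(\chi^2_{d+2}/d)\big)\Big)=e^{h\one_{l=k}}+O(e^{-9h}).$$
Here we used $\Pr(|m\ln(\chi^2_{d+2}/d)|>\frac14)\le2e^{-\Omega(d/m^2)}\le e^{-10h}$.

Let $u_0(x)=\sum_ke^{-|x-\mu_k|^2/2}$. By symmetry, $\int_{A_k}u_0^\beta=c_\beta Z_\beta$ with $c_\beta$ independent of $k$. We have $1/m\le c_\beta\le1$, and $c_\beta=1-e^{-\Omega(d)}$ when $l<m$. The functions $u$ and $u_0$ agree outside the balls of radius $2\sqrt d$ about the centers. On the $k$th ball, each equals its $k$th term up to a factor $1+e^{-\Omega(d^2)}$. Therefore
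$$Z_\beta^{-1}\int_{A_k}u^\beta=c_\beta+(e^h-1)\one_{l=k}+O(e^{-9h}).$$
Up to a factor $1+O(e^{-8h})$, the weight of $A_k$ is thus $e^{h\one_{l=k}}/(e^h+m-1)$ for $l<m$, and $1/m$ for $l\ge m$. So the bottleneck ratio is at least $e^{-h}/2=B$.

Next, $\int u^\beta\le me^hZ_\beta$, so the tempered density is at least $(me^h)^{-1}$ times that of $\mathcal N(\mu_k,I/\beta)$. The Gaussians for adjacent temperatures have Hellinger affinity $\cosh(1/(2m))^{-d/2}=m^{-O(1)}$, and the integral of their minimum is at least half its square. The cone $\mu_k+A_k\subseteq A_k$ carries a fraction $1/m$ of that integral. Hence $\phi\ge m^{-O(1)}$.

Finally, a jump of length at most $d/2$ can change the mode only from a point at distance more than $d/5$ from every center. For $l<m$, such points have mass $e^{-\Omega(d^2)}$. After reversing the numbering of the modes, Lemma~\ref{slow} applies with $q=1/(4m^2)$. It gives $\Gap(P_{pt})\le2^{-(3/2-o(1))\log^2m}$. Both $\log(1/B)$ and $\log d$ equal $(2+o(1))\log m$, which completes the proof.
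\end{proof}

\section{Conclusion and Future Directions}
We have determined, to leading order in the exponent, the worst-case spectral gap of parallel tempering in terms of the number of levels and the bottleneck ratio. Several questions remain. First, our two bounds differ by a factor $B^{O(\log(n+2))}$ besides the polynomial terms, and it would be interesting to know whether the factor $n!$ of the East model appears here. Second, our instances have polynomially small overlap, and we have not shown that $3/8$ is attained when $\phi$ is bounded below by a constant. Third, Lemma~\ref{incr} uses the full product that defines the bottleneck ratio. We do not know whether Theorem~\ref{lower} holds under the weaker assumption that $p_i(k)\ge Bp_j(k)$ for all $k$ and all $i\le j$.

\end{document}
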